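# A Short Proof of Linear Convergence for Augmented Block Coordinate Descent with Column Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Yen, Malioutov and Kumar solve the convex relaxation of exemplar clustering by an Augmented Lagrangian method that takes one sampled column-generation step per dual update. Their main theorem states that the sum of the primal and dual gaps contracts at every iteration. We give a short, self-contained proof with the same formulas for the rate and the step size. One exact expansion of the Augmented Lagrangian controls both gaps. The primal gap needs one trial point, and the dual gap needs only the fact that 0/1 vectors generate finitely many cones. We also prove that the constants in the theorem are uniform along the run. Two examples settle how the statement must be read: the contraction holds in expectation, and the Hoffman constant must be measured in a norm that matches the rule for admitting columns.

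## 1 Introduction

Exemplar clustering, or facility location, assigns $N$ samples to a few of $M$ candidate representatives. Its convex relaxation has $NM$ variables. The greedy AL-BCD algorithm of Yen, Malioutov and Kumar [11] works with a small set of active columns, which it enlarges only once per dual update. Their main result [11, Theorem 6] is that this single loop converges linearly.

The potential in that theorem comes from Hong and Luo [6], and the hard part of using it is the dual error bound. In [6] this bound takes four lemmas: differentiability of the dual function, Lipschitz continuity of its gradient, a local error bound obtained from a polyhedral multifunction, and a conversion from distances to function values. Gidel, Pedregosa and Lacoste-Julien [3] pointed out that it does not automatically carry over to the iterates of related greedy methods. They replaced it with a growth theorem for compact domains, which gives a linear rate after an initial phase. Other recent analyses treat different algorithms, and either assume strong metric subregularity [13] or are local [2].

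In this paper, we avoid that theory altogether. We never differentiate the dual function, introduce an optimal dual solution, or use strong duality. The dual error bound becomes a one-paragraph finiteness argument, and the primal estimate uses one step length with no case distinction. Hoffman's bound [5] serves only to show that a constant named in the theorem is finite, and we include its proof.

Several ingredients are known. The last step of our proof is the computation of [6], in the form of inequality (25) of [3]. Comparing a block step with a move toward an optimum is standard [8, 12], as is the $\ell_1$ view of greedy selection [7, 10]. Slicing columns into level sets gives the set-cover form of facility location [4]. A finiteness argument like ours underlies finite termination of the exact method of multipliers on linear programs [1, 9].

## 2 Problem Setup

Fix $\mathbb D\in\mathbb R^{N\times M}$, $\lambda\ge0$ and $\rho>0$. Write $W_j$ for column $j$ of $W$ and $\|\cdot\|$ for the Euclidean norm, and put

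$$F(W)=\operatorname{tr}(\mathbb D^TW)+\lambda\sum_j\|W_j\|_\infty,\qquad r(W)=W\mathbf 1-\mathbf 1 .$$

A matrix $W\ge0$ is *feasible* if $r(W)=0$. The problem is to minimize $F$ over feasible matrices, and $F^*$ denotes the optimal value. The Augmented Lagrangian and its dual function are

$$\mathcal L(W,\alpha)=F(W)+\alpha^Tr(W)+\frac\rho2\|r(W)\|^2,\qquad d(\alpha)=\min_{W\ge0}\mathcal L(W,\alpha).$$

The minimum is attained because $\mathcal L(\cdot,\alpha)$ is coercive on $W\ge0$. Let $d^*=\sup_\alpha d(\alpha)$. For every feasible $V$ and every $\alpha$,

$$d^*\le F(V)=\mathcal L(V,\alpha).\tag{1}$$

## 3 Optimization Algorithm

At the iterate $(W^t,\alpha^t)$, let $A$ be the set of nonzero columns of $W^t$. Column $j$ has gradient and score

$$g_j=\mathbb D_j+\alpha^t+\rho\,r(W^t),\qquad s_j=\sum_i[-g_{ij}]_+ .$$

Let $q^j\in\{0,1\}^N$ mark the negative entries of $g_j$. Fix $1\le R\le M$ and put $m=M/R$.

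> **Greedy AL-BCD** ([11, Algorithm 2]). Start from $W^0=0$, $\alpha^0=0$. For $t=0,1,\dots$:
>
> 1. Sample $R$ columns uniformly, with or without replacement. Let $\tilde s_j$ be the maximum of $-g_j^Tq^l$ over the sampled $l$.
> 2. Choose a set $S$ containing a column $k$ with $\tilde s_k\ge\tilde s_j$ for all $j\notin A$.
> 3. Let $W^{t+1}$ minimize $\mathcal L(\cdot,\alpha^t)$ over nonnegative matrices supported on the columns $A\cup S$.
> 4. Set $\alpha^{t+1}=\alpha^t+\eta\,r(W^{t+1})$.

Note that $\tilde s_j\le s_j$, with equality when $j$ is sampled.

## 4 Convergence Analysis

In this section, we state the results. All their proofs are given in the appendix. The dual and primal gaps are

$$\Delta_d^t=d^*-d(\alpha^t),\qquad \Delta_p^t=\mathcal L(W^{t+1},\alpha^t)-d(\alpha^t),\qquad \Delta^t=\Delta_d^t+\Delta_p^t .$$

We write $P^t=\mathcal L(W^t,\alpha^t)-d(\alpha^t)$ for the primal gap before step 3, and $\mathbb E_t$ for expectation over the sample of iteration $t$, given the past.

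The rate involves a Hoffman constant $\theta_1$, a bound $G$ on the initial gap of the subproblem (written $f^0-f^*$ in [11]), and a local Lipschitz constant $L_g$ of the augmented term. The main text of [11] names these constants without formulas, and we have not seen its supplement, so we state exactly what we require. At each iteration, some minimizer $\hat W$ of $\mathcal L(\cdot,\alpha^t)$ over $W\ge0$ satisfies

$$\Big(\sum_j|W^t_j-\hat W_j|\Big)^2\le\theta_1\Big(\|r(W^t)-r(\hat W)\|^2+\big(F(W^t)-F(\hat W)\big)^2\Big),\tag{2}$$

$$P^t\le G,\qquad\|\alpha^t+\rho\,r(\hat W)\|\le L_g.\tag{3}$$

Theorem 4 shows that such constants always exist. The column norm $|\cdot|$ in (2) is either of the following.

* **(A)** $|w|=\sqrt N\|w\|_\infty$. This is allowed for every choice of $S$.
* **(B)** $|w|=\|w\|$. This is allowed when $S$ also contains the $R$ sampled columns.

In both cases $|w|\ge\|w\|$, so $\theta_1$ is a Hoffman constant for the $\ell_{2,1}$ norm, as in [11]. In case (B) any such constant works, including the least one. In case (A), $N$ times any such constant works, and Section 5 shows that this factor cannot be removed. As in [11], set

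$$\gamma_2=\max\{16\rho\theta_1G,\ 2\theta_1(1+4L_g^2),\ 6\}.$$

**Theorem 1 (Progress of One Greedy Step).** *For every $t\ge0$,*

$$\mathbb E_t[\Delta_p^t]\le\Big(1-\frac1{m\gamma_2}\Big)P^t .$$

The subsets of $\{0,1\}^N$ generate finitely many convex cones, all closed. Let $\varepsilon>0$ be the least distance from $\mathbf 1$ to one of these cones that does not contain $\mathbf 1$. It depends only on $N$.

**Theorem 2 (Dual Error Bound).** *With $\tau=\rho/2+(F^*+\sqrt NL_g)/\varepsilon^2>0$, every iteration satisfies*

$$\Delta_d^t\le\tau\|r(\hat W)\|^2.\tag{4}$$

Together these give the main theorem, [11, Theorem 6].

**Theorem 3 (Linear Convergence of Greedy AL-BCD).** *For every $0<\eta\le\rho/(4m\gamma_2)$ and every $t\ge1$,*

$$\mathbb E_t\big[\Delta_d^t+\Delta_p^t\big]\le\frac{1}{1+\min\big(\frac1{2m\gamma_2},\frac\eta\tau\big)}\big(\Delta_d^{t-1}+\Delta_p^{t-1}\big).$$

*The same holds for any other $\tau>0$ that satisfies (4).*

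The step size depends on constants of the run, and the run depends on the step size. The next result removes this circularity and makes Theorem 3 unconditional.

**Theorem 4 (Uniform Constants).** *Let $B=\lambda+\max_{ij}|\mathbb D_{ij}|$. On every run with $0<\eta\le\rho$, the bounds (2) and (3) hold for all $t$ with*

$$L_g=B\sqrt N,\qquad G=3N(\rho+2B)^2/\rho,$$

*and with a finite $\theta_1$ that depends only on $\mathbb D$ and $\lambda$.*

## 5 Examples

Theorem 6 of [11] is printed without an expectation and does not distinguish (A) from (B). The two examples below show that both clarifications are necessary. They are not used in the proofs of Theorems 1–4.

### 5.1 The Expectation Is Needed

Take $N=R=1$, $\lambda=0$, $\mathbb D=(0,\ 2\rho)$ and any $0<\eta\le\rho$. Suppose column 2 is sampled in the first two iterations. Then $q^2=0$ and all approximate scores vanish, so $S=\{2\}$ is allowed both times. This gives $W^1=W^2=0$ and $\alpha^1=-\eta$. Since $d(0)=0=d^*$, we get $\Delta^1\ge\Delta^0+\eta$.

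### 5.2 The Norm Must Match the Rule

We show that the contraction can fail if $S$ is the single best inactive column and $\theta_1$ is the least $\ell_{2,1}$ constant. Let $N\ge8$ be even, $M=N+2$, $\rho=N^{-1/2}$, $\lambda=\rho/N^2$ and $p=1-4/N$. Sample all columns, so that $m=1$ and the scores are exact. Set $\mathbb D_{ii}=0$. Column $N+1$ equals $p\rho$ on the first half of the rows, and column $N+2$ equals $p\rho$ on the second half. All other entries equal $2\rho$.

*The constants.* Moving mass within a row onto its diagonal entry lowers $F$ by at least $\rho/4$ per unit. Hence every minimizer $\hat W$ is diagonal. Let $W\ge0$ have off-diagonal mass $\mu$, and put $e=r(W)-r(\hat W)$. Moving all this mass gives $F(W)-F(\hat W)\ge\rho\mu/4-\lambda\|e\|_1$. Therefore

$$\sum_j\|W_j-\hat W_j\|\le2\mu+\|e\|_1\le8\sqrt N\,|F(W)-F(\hat W)|+2\sqrt N\|e\| .$$

So $68N$ is an $\ell_{2,1}$ Hoffman constant for every $\alpha$. Since $B\le3\rho$, Theorem 4 gives $L_g\le3$ and $\rho G\le147$. These values give $\gamma_2=O(N)$, which would permit a step size of order $\rho/N$.

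*The run.* Let $\nu=\eta/\rho\le1/2$. At $t=0$ the last two columns have score $2\rho$ and the others have score $\rho$. By symmetry, assume column $N+1$ enters. Its entries in $W^1$ are at most $4/N$ on the first half of the rows and zero on the second half. Thus $-\eta\le\alpha_i^1\le-p\eta$.

At $t=1$, column $N+2$ has score above $2\rho$ and the first $N$ columns have scores at most $\rho+\eta$. So column $N+2$ enters, and $W^2$ uses only entries of cost at least $p\rho$. Minimizing over each row sum, and using $0\le p\rho+\alpha_i^1\le p\rho(1-\nu)$, gives

$$\mathcal L(W^2,\alpha^1)\ge\sum_i\Big(p\rho-\frac{(p\rho+\alpha^1_i)^2}{2\rho}\Big)\ge N\rho\Big(\frac12-\frac8{N^2}+\frac\nu8\Big).$$

Also $\mathcal L(W^1,\alpha^0)\le\mathcal L(0,0)=N\rho/2$ and $d(\alpha^0)\ge0$, while $d(\alpha^1)\le N\lambda$ by (1). Hence

$$\Delta^1-\Delta^0\ge N\rho\Big(\frac\nu8-\frac{10}{N^2}\Big).$$

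The potential therefore increases whenever $80\rho/N^2<\eta\le\rho/2$. For large $N$, step sizes of order $\rho/N$ fail, while case (A) of Theorem 3 permits order $\rho/N^2$. The factor $N$ is thus sharp up to a constant.

## References

[1] D. P. Bertsekas. Necessary and sufficient conditions for a penalty method to be exact. *Mathematical Programming*, 1975.

[2] L. Ding, H. Lu, and J. Yang. On the local linear convergence of operator splitting methods for conic programming. *arXiv:2608.16054*, 2026.

[3] G. Gidel, F. Pedregosa, and S. Lacoste-Julien. Frank-Wolfe splitting via augmented Lagrangian method. In *AISTATS*, 2018.

[4] D. S. Hochbaum. Heuristics for the fixed cost median problem. *Mathematical Programming*, 1982.

[5] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

[6] M. Hong and Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. *Mathematical Programming*, 2017. arXiv:1208.3922.

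[7] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*, 2015.

[8] P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 2014.

[9] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 1976.

[10] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 2010.

[11] I. E.-H. Yen, D. Malioutov, and A. Kumar. Scalable exemplar clustering and facility location via augmented block coordinate descent with column generation. In *AISTATS*, pages 1260–1269, 2016.

[12] I. E.-H. Yen, K. Zhong, C.-J. Hsieh, P. Ravikumar, and I. S. Dhillon. Sparse linear programming via primal and dual augmented coordinate descent. In *NIPS*, 2015.

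[13] D. Zhu and L. Zhao. Linear convergence of randomized primal-dual coordinate method for large-scale linear constrained convex programming. In *ICML*, 2020.

## Appendix: Proofs for the Convergence Analysis

### A.1 The Expansion

Fix $t$, and write $W=W^t$, $\alpha=\alpha^t$, $P=P^t$, $r=r(W)$ and $\hat r=r(\hat W)$. Define the *reduced cost* at a matrix $U$ by

$$c_U(V)=F(V)+\big(\alpha+\rho\,r(U)\big)^TV\mathbf 1 .$$

It is convex and positively homogeneous in $V$, hence subadditive. Expanding the square in $\mathcal L$ gives

$$\mathcal L(V,\alpha)-\mathcal L(U,\alpha)=c_U(V)-c_U(U)+\frac\rho2\|(V-U)\mathbf 1\|^2.\tag{5}$$

Put $c=c_W$ and $\hat c=c_{\hat W}$. The matrix $\hat W$ minimizes $\hat c$ over $V\ge0$, since otherwise, by (5), a short step toward a better $V$ would lower $\mathcal L$. Homogeneity then forces $\hat c(\hat W)=0$. So for all $V\ge0$,

$$\mathcal L(V,\alpha)-d(\alpha)=\hat c(V)+\frac\rho2\|r(V)-\hat r\|^2,\qquad\hat c(V)\ge0.\tag{6}$$

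In particular $P=a+b$, where $a=\hat c(W)\ge0$ and $b=\frac\rho2\|r-\hat r\|^2$.

### A.2 Proof of Theorem 1

We have $c(V)=\sum_jc_j(V_j)$ with $c_j(w)=g_j^Tw+\lambda\|w\|_\infty$. Let

$$\sigma_j=\min\{c_j(w):w\ge0,\ |w|\le1\},$$

and call a column $k$ *steepest* if $\sigma_k\le\sigma_j$ for all $j\notin A$.

*The set $S$ contains a steepest column with probability at least $4/(7m)$.* This is trivial if every column is active. Otherwise, any fixed column is sampled with probability at least $1-e^{-1/m}\ge(1-e^{-1})/m\ge4/(7m)$. In case (B), apply this to a steepest column. In case (A) we have $\sigma_j=-[s_j-\lambda]_+/\sqrt N$, and we apply it to an inactive column $j$ of highest score. When $j$ is sampled, the column $k$ of step 2 has $s_k\ge\tilde s_k\ge\tilde s_j=s_j$, so it is steepest.

*The trial point.* Suppose $k\in S$ is steepest, and let $w$ attain $\sigma_k$. Form $Z$ from $\hat W$ by erasing the columns outside $A$ and then adding $\big(\sum_{j\notin A}|\hat W_j|\big)w$ to column $k$. Each erased column has $c_j(\hat W_j)\ge\sigma_k|\hat W_j|$ and $W_j=0$. Subadditivity and the triangle inequality give

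$$c(Z)\le c(\hat W),\qquad\|(Z-W)\mathbf 1\|\le\delta:=\sum_j|\hat W_j-W_j| .$$

By (5) with $U=W$ and $V=\hat W$, we have $c(\hat W)-c(W)=-(a+2b)$. Since $F(W)-F(\hat W)=a-(\alpha+\rho\hat r)^T(r-\hat r)$, the bounds (2), (3) and $a\le G$ give

$$\frac\rho2\delta^2\le\theta_1\big(b+\rho a^2+2L_g^2b\big)\le\gamma_2\Big(\frac a{16}+\frac b2\Big).$$

Let $\beta=2/\gamma_2\le1$. The matrix $W+\beta(Z-W)$ is a candidate in step 3, so (5) and convexity of $c$ yield

$$\Delta_p^t-P\le-\beta(a+2b)+\frac\rho2\beta^2\delta^2\le-\frac1{\gamma_2}\Big(\frac74a+2b\Big)\le-\frac{7P}{4\gamma_2}.\tag{7}$$

For every other sample, $\Delta_p^t\le P$ because $W$ itself is a candidate. Taking expectations proves the theorem. ∎

### A.3 Proof of Theorem 2

A nonnegative column $w$ is a positive combination of the indicator vectors of its nonempty level sets $\{i:w_i\ge v\}$, $v>0$, with weights summing to $\|w\|_\infty$. Slicing every column of $\hat W$ in this way gives

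$$\hat W=\sum_lx_lQ_l,\qquad0=\hat c(\hat W)=\sum_lx_l\,\hat c(Q_l),$$

where $x_l>0$ and each $Q_l$ is a 0/1 matrix with one nonzero column. Since $\hat c\ge0$, every $\hat c(Q_l)$ is zero. By subadditivity, $\hat c$ vanishes on all nonnegative combinations of the $Q_l$.

Let $K$ be the cone generated by the 0/1 vectors $Q_l\mathbf 1$. It contains $\hat W\mathbf 1=\mathbf 1+\hat r$. By (1) and (6), every feasible $V$ satisfies

$$\Delta_d^t\le\hat c(V)+\frac\rho2\|\hat r\|^2 .$$

If $\mathbf 1\in K$, some nonnegative combination $V$ of the $Q_l$ is feasible, and it has $\hat c(V)=0$. If $\mathbf 1\notin K$, then $\|\hat r\|\ge\varepsilon$, and we take for $V$ an optimal solution $W^*$. By (3), it always satisfies

$$0\le\hat c(W^*)=F^*+(\alpha+\rho\hat r)^T\mathbf 1\le F^*+\sqrt NL_g .$$

Both cases give (4). ∎

### A.4 Proof of Theorem 3

Since $\alpha^{t-1}=\alpha-\eta r$, we have

$$\mathcal L(W,\alpha^{t-1})=\mathcal L(W,\alpha)-\eta\|r\|^2,\qquad d(\alpha^{t-1})\le\mathcal L(\hat W,\alpha^{t-1})=d(\alpha)-\eta\,r^T\hat r .$$

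Substituting into $\Delta^{t-1}=d^*+\mathcal L(W,\alpha^{t-1})-2d(\alpha^{t-1})$ gives

$$\Delta^{t-1}\ge\Delta_d^t+\eta\|\hat r\|^2+P-\eta\|r-\hat r\|^2 .$$

Put $\kappa=1/(m\gamma_2)$. Then $\eta\|r-\hat r\|^2=2\eta b/\rho\le\kappa P/2$, and $1-\kappa/2\ge(1+\kappa/2)(1-\kappa)$. Theorems 1 and 2 now give

$$\Delta^{t-1}\ge\Big(1+\frac\eta\tau\Big)\Delta_d^t+\Big(1+\frac\kappa2\Big)\mathbb E_t[\Delta_p^t].$$

Both gaps are nonnegative and $\Delta_d^t$ is determined by the past, so the claim follows. ∎

### A.5 Proof of Theorem 4

*The bounds (3).* Suppose $\|\alpha\|_\infty\le B$, and let $U\ge0$ minimize $\mathcal L(\cdot,\alpha)$ on a nonempty set of columns. We claim that $y=\alpha+\rho\,r(U)$ also has $\|y\|_\infty\le B$.

Raising an allowed entry $U_{ij}$ cannot lower $\mathcal L$, so $y_i\ge-\mathbb D_{ij}-\lambda\ge-B$. If row $i$ has a positive entry $U_{ij}$, decreasing it cannot lower $\mathcal L$ either, so $y_i\le-\mathbb D_{ij}\le B$. If row $i$ is zero, then $y_i=\alpha_i-\rho\le B$. This proves the claim.

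For $U=W^{t+1}$, step 4 reads $\alpha^{t+1}=(1-\eta/\rho)\alpha^t+(\eta/\rho)y$. By induction, $\|\alpha^t\|_\infty\le B$ for all $t$. Taking $U=\hat W$ gives the stated $L_g$. The claim also shows that the row sums and absolute residuals of every $W^t$ and $\hat W$ are at most $z=1+2B/\rho$. Bounding the three terms of $\mathcal L$ gives $P^t\le4NBz+\rho Nz^2/2\le3\rho Nz^2=G$.

*The bound (2).* By (6), the minimizers of $\mathcal L(\cdot,\alpha)$ form the set

$$\{V\ge0:\ r(V)=\hat r,\ F(V)\le F(\hat W)\}.$$

On $V\ge0$, the function $F$ is a maximum of finitely many linear functions. So this set has the form $\{x:Cx\le h\}$, where $C$ depends only on $\mathbb D$ and $\lambda$.

We recall the usual proof of Hoffman's bound. Let $\bar x\ne x$ be the Euclidean projection of a point $x$ onto the set. By optimality and Carathéodory's theorem, $x-\bar x=C_I^Tu$ with $u\ge0$, where the rows $I$ are linearly independent and tight at $\bar x$. There are finitely many such $I$, so $\|u\|\le H\|x-\bar x\|$ for a constant $H=H(C)$. Hence

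$$\|x-\bar x\|^2=u^T(C_Ix-h_I)\le H\,\|x-\bar x\|\,\|[Cx-h]_+\| .$$

At $x=W^t$, each inequality is violated by at most $\|r-\hat r\|$ or $|F(W^t)-F(\hat W)|$. Taking $\hat W=\bar x$ and using equivalence of norms gives (2). ∎

### A.6 The Randomized Variant

Algorithm 1 of [11] replaces steps 1–3 by $M$ exact minimizations over uniformly drawn columns. Let $\theta$ satisfy (2) with the squared Frobenius distance on the left, and define $\gamma$ from $\theta$ as $\gamma_2$ is defined from $\theta_1$.

For the first drawn column $j$, use the trial point that replaces $W_j$ by $W_j+\beta(\hat W_j-W_j)$, where $\beta=2/\gamma$. Averaging (5) over $j$ gives the bounds in (7) divided by $M$, with $\delta=\|\hat W-W\|_F$. Later draws only lower $\mathcal L$.

Sections A.3 and A.4 then apply unchanged. They give [11, Theorem 5] in expectation, with $M\gamma$ in place of $m\gamma_2$, at every iteration where (3) holds. For this variant $G$ and $L_g$ remain hypotheses, since the uniform values in Theorem 4 are proved only for the greedy algorithm.
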